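# How Many Bits Does the Core of a DEIM-CUR Decomposition Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUR approximation couples selected columns and rows of a matrix through a small core matrix. Rounding the core can destroy the approximation, so it is normally kept in high precision or not formed at all. In this work, we ask how accurate the *best* low-precision core is, as opposed to the *nearest* one. For rank $k$ and tolerance $\varepsilon$, entrywise rounding calls for about $\log_2(\sigma_1^2/(\sigma_k\varepsilon))$ bits per entry. We show that for random singular vectors, $\sigma_1$ can be replaced by the geometric mean of $\sigma_1,\dots,\sigma_k$, and we prove a lower bound of the same form for most scalar multiples of every matrix. For geometrically decaying singular values, this halves the word length up to logarithmic terms. For arbitrary matrices, we identify the quantity that governs the word length after a random diagonal scaling. We also determine when a random matrix has a backward stable floating point inverse. A small example illustrates the results.

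## 1 Introduction

Low-rank approximations built from actual columns and rows of a matrix are easy to interpret and inherit its structure. For $A\in\mathbb R^{m\times n}$, the CUR decomposition takes the form
$$A\approx CUR,\qquad U=C^\dagger AR^\dagger,$$
where $C$ contains $k$ columns of $A$ and $R$ contains $k$ rows. The Discrete Empirical Interpolation Method (DEIM) is a standard way to choose them [SE16]. Since $C$ and $R$ are specified by indices, the core $U$ is the only new numerical data in the decomposition.

Thanasis and Carson [TC26] recently analyzed DEIM-CUR in mixed precision. Their results suggest that index selection often tolerates very low precision, and that the SVD needs only a unit roundoff well below $\sigma_{k+1}/\sigma_1$. They keep the core in double precision and suspect that it must be computed accurately.

There is good reason for this suspicion. The core has norm about $1/\sigma_k$, so rounding it with unit roundoff $u$ can change $CUR$ by about $u\sigma_1^2/\sigma_k$. Balancing this against $\sigma_{k+1}\approx\sigma_k$ gives a relative accuracy of only $\sqrt u$. However, this argument concerns just one low-precision matrix, the one nearest to $U$. Can another matrix in the same format do much better? If so, what determines the number of bits that is really needed?

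The answer involves the geometric mean
$$G_k=(\sigma_1\sigma_2\cdots\sigma_k)^{1/k}.$$
Writing $\eta$ for the amplification factor in the DEIM error bound, our main contributions are:

- For random singular vectors, we show that the least number of bits per entry giving accuracy $\varepsilon$ is
$$\log_2\frac{G_k^2}{\sigma_k\,\varepsilon}+O(\log(mn\eta)).\tag{1}$$
This holds when there is a spectral gap at $k$, and also at the level of the DEIM error bound when the singular values decay exponentially (Theorem 5.3). The lower bound needs no assumption on the singular vectors.
- For arbitrary $A$, we bound the word length after a random diagonal scaling with entries in $[1/2,1]$ (Theorem 3.4). At high accuracy, this bound is sharp to within $O(\log k)$ bits whenever $U$ has no zero entry (Theorem 4.4). Without scaling, there are matrices with any prescribed singular values for which entrywise rounding is essentially optimal (Theorem 4.3).
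- For a random $k\times k$ matrix, we show that the smallest backward error of a floating point inverse is $uG_k^2/\sigma_k$, up to powers of $k$ (Corollary 5.5).

The paper is organized as follows. Section 2 reviews CUR decompositions and lattice rounding. Section 3 constructs low-precision cores for arbitrary matrices, and Section 4 proves the lower bounds. Section 5 applies these results to specific classes of matrices. We give an example in Section 6 and conclude in Section 7.

## 2 Background and Preliminaries

### 2.1 CUR Decompositions

Let $A=V\Sigma W^T$ be an SVD with singular vectors $v_j,w_j$, and let $V_k,W_k$ contain the leading $k$ of them. For index vectors $p$ and $q$, set $P=I(:,p)$, $Q=I(:,q)$, $C=AQ$, and $R=P^TA$. We assume throughout that $\sigma_k>0$ and that
$$\eta_p=\|(P^TV_k)^{-1}\|,\qquad \eta_q=\|(W_k^TQ)^{-1}\|$$
are finite, as they are for DEIM. Both are at least 1. With $\eta=\eta_p+\eta_q$ and $\mathcal Q=Q(W_k^TQ)^{-1}W_k^T$, Sorensen and Embree [SE16, Section 4] prove
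$$\|A(I-\mathcal Q)\|\le\eta_q\sigma_{k+1},\qquad \|A-CUR\|\le\eta\,\sigma_{k+1}.\tag{2}$$
These also hold for $k=\min(m,n)$, with $\sigma_{k+1}=0$. Replacing $U$ by $\widehat U$ increases the error by at most the *core error* $\|C(U-\widehat U)R\|$.

The ill-conditioning of the core is well known [MT20]. Stable implementations avoid forming it and use factorizations or linear solves instead; see Park and Nakatsukasa [PN25]. We are concerned with the explicit core, as in [TC26].

### 2.2 Lattice Rounding

For $X$ with $r$ independent columns, let $\operatorname{vol}(X)=\det(X^TX)^{1/2}$. The lattice $X\mathbb Z^r$ has determinant $\operatorname{vol}(X)$, and its dual lattice has basis $X^\sharp=(X^\dagger)^T$. We use four standard facts.

**(F1)** The successive minima $a_1\le\dots\le a_r$ of $X\mathbb Z^r$ satisfy $a_1\cdots a_r\le r^{r/2}\operatorname{vol}(X)$. In particular, $a_1\le\sqrt r\operatorname{vol}(X)^{1/r}$. These are Minkowski's theorems [Cas59].

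**(F2)** Every point in the span of $r$ independent vectors of length at most $a$ lies within $\sqrt r\,a/2$ of an integer combination of them [Bab86].

**(F3)** By Poisson summation, $\sum_{x\in\mathbb Z^r}e^{-\pi s^2\|Xx\|^2}\ge s^{-r}/\operatorname{vol}(X)$ for all $s>0$.

**(F4)** There is a unimodular $\Gamma$ such that $X\Gamma$ is Korkine–Zolotarev (KZ) reduced [LLS90]. If $T$ is the triangular QR factor of $X\Gamma$, then each $|T_{ii}|$ is the length of a shortest nonzero vector in the lattice generated by $T(i{:}r,i{:}r)$. The LLL algorithm [LLL82] with parameter $0.96$ instead guarantees $|T_{ii}|\le2^{1/4}|T_{i+1,i+1}|$, in polynomial time for rational input.

Lattice methods have been used to choose machine numbers before. Brisebarre and Chevillard [BC07] apply them to polynomial coefficients. In neural network quantization, Chen, Hoefler, and Alistarh [CHA26] study the two-sided sequential rounding that forms Step 3 of our algorithm. Birnick and Saab [BS26] obtain determinant bounds for it by adapting the grid spacing to each row and column. The word length then varies between entries, whereas we require a single format.

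Domanovitz and Erez [DE17] show that a random rotation makes short dual lattice vectors unlikely. Lemma 5.1 is a version of their estimate with a simpler constant. A rotation cannot be applied to a given CUR decomposition, however, because it would mix the selected columns. Diagonal scaling does not mix them, and it is already used in low-precision computation [HPZ19, GMR23] and in lattice coding [ZG17]. Solan [Sol19] proves that every lattice can be made stable by a diagonal scaling, which depends on the lattice and may be very ill conditioned. Our scalings have condition number at most 2 and do not depend on the data.

### 2.3 Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_{\max}$ is the largest modulus of an entry. For an integer $b\ge0$, a *$b$-bit matrix* is a matrix $hN$, where $h$ is an integer power of 2 and $N$ is an integer matrix with $\|N\|_{\max}\le2^b$.

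We ignore overflow and underflow. For $b\ge1$, the entries of a $b$-bit matrix are then floating point numbers with $b$-bit significands, and the unit roundoff is $2^{-b}$. Conversely, suppose that a matrix has entries with $t$-bit significands, and that its nonzero entries differ in modulus by at most a factor $\chi$. Then it is a $(t+\lceil\log_2\chi\rceil)$-bit matrix. Our upper bounds thus apply directly to floating point formats, and our lower bounds apply to $t+\lceil\log_2\chi\rceil$.

For $X$ with $k$ independent columns, define
$$g(X)=\operatorname{vol}(X)^{1/k},\qquad g_*(X)=\max_{\emptyset\ne S\subseteq\{1,\dots,k\}}\left(\frac{\operatorname{vol}(X)}{\operatorname{vol}(X(:,S^c))}\right)^{1/|S|},$$
where an empty set of columns has volume 1. Jacobi's identity for the minors of an inverse gives
$$g_*(X)=\max_{S\ne\emptyset}\operatorname{vol}(X^\sharp(:,S))^{-1/|S|},\tag{3}$$
so $g(X)\le g_*(X)\le\|X\|$.

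A *random scaling* is a matrix $D=\Theta^{-1}$, where $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$ and the $\theta_j$ are independent and uniform on $[1,2]$.

## 3 CUR Approximation with a Low-Precision Core

The word length depends on the size of the entries and on the grid spacing. We begin with the size. Every matrix with core error at most $\varepsilon$ has entries bounded by
$$M_\varepsilon=\|U\|_{\max}+\varepsilon\|C^\dagger\|\|R^\dagger\|.$$

**Lemma 3.1.** For $j\le k$, we have $\sigma_j/\eta_q\le\sigma_j(C)\le\sigma_j$ and $\sigma_j/\eta_p\le\sigma_j(R)\le\sigma_j$. In particular, $g(C),g(R^T)\le G_k$. If $\varepsilon\le\eta\sigma_k$, then $M_\varepsilon\le\eta^3/(2\sigma_k)$.

*Proof.* The upper bounds hold for any submatrix. The lower bound for $C$ follows from $V_k^TC=\operatorname{diag}(\sigma_1,\dots,\sigma_k)W_k^TQ$, and the one for $R$ follows in the same way. Next,
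$$C^\dagger A=(W_k^TQ)^{-1}W_k^T+C^\dagger A(I-\mathcal Q),$$
so (2) gives $\|C^\dagger A\|\le\eta_q+\eta_q^2\le\eta_q\eta$. Each term of $M_\varepsilon$ is therefore at most $\eta_p\eta_q\eta/\sigma_k\le\eta^3/(4\sigma_k)$. ∎

Rounding each entry of $U$ to a multiple of $h$ gives core error at most $hk\sigma_1^2/2$. Entrywise rounding thus achieves core error $\varepsilon$ whenever
$$2^b\ge kM_\varepsilon\sigma_1^2/\varepsilon.\tag{4}$$
To improve on this, we round in reduced bases.

> **Algorithm 1** (Lattice rounding of the core). Input: $C,U,R$ and $h>0$.
>
> 1. Find unimodular $\Gamma,\Gamma'$ such that $C\Gamma$ and $R^T\Gamma'$ are KZ reduced. Let $T,T'$ be their triangular QR factors.
> 2. Set $Y=h^{-1}\Gamma^{-1}U(\Gamma')^{-T}$.
> 3. For $j=k,\dots,1$ and $i=k,\dots,1$, choose the integer $N_{ij}$ that minimizes the modulus of the $(i,j)$ entry of $T(Y-N)(T')^T$.
> 4. Return $\widehat U=h\,\Gamma N(\Gamma')^T$.

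The output lies in $h\mathbb Z^{k\times k}$, so $\Gamma$ and $\Gamma'$ can be discarded. To analyze it, define
$$\mu_r(X)=\sup_{Z}\operatorname{vol}(X^\sharp Z)^{-1/r},\qquad \beta(X)=\Big(\sum_{r=1}^k r\,\mu_r(X)^2\Big)^{1/2},$$
where $Z$ ranges over integer $k\times r$ matrices of rank $r$. Such matrices have $\operatorname{vol}(Z)\ge1$, so the suprema are finite.

**Lemma 3.2.** For any $C,R$ of rank $k$ and any real $k\times k$ matrix $U$, Algorithm 1 gives
$$\|C(U-\widehat U)R\|_F\le\tfrac h2\,\beta(C)\beta(R^T).$$

*Proof.* The left-hand side equals $h\|E\|_F$, where $E=T(Y-N)(T')^T$. The entry $E_{ij}$ involves only those $N_{i'j'}$ with $i'\ge i$ and $j'\ge j$, and the coefficient of $N_{ij}$ is $-T_{ii}T'_{jj}$. Step 3 is therefore well defined and gives $|E_{ij}|\le|T_{ii}T'_{jj}|/2$.

Write $C\Gamma=Q_0T$, so that $C^\sharp\Gamma^{-T}=Q_0T^{-T}$. Let $r=k-i+1$, and let $Z$ contain the last $r$ columns of $\Gamma^{-T}$. Since $T^{-T}$ is lower triangular,
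$$|T_{ii}\cdots T_{kk}|=\operatorname{vol}(C^\sharp Z)^{-1}\le\mu_r(C)^r.$$
By (F1) and (F4), $|T_{ii}|\le\sqrt r\,\mu_r(C)$. The same argument applies to $T'$, and summing $E_{ij}^2$ gives the result. ∎

The quantities $\mu_r$ involve all integer matrices $Z$, and so reflect accidental arithmetic relations among the columns. The next lemma shows that after a random scaling, only coordinate subspaces matter. The argument is a first moment calculation in the spirit of Siegel's mean value theorem.

**Lemma 3.3.** Let $X$ have $k$ independent columns, and let $D$ be a random scaling. Then
$$\mathbb E\,\mu_r(XD)^r\le\Big(\frac{ek}{r}\,g_*(X)\Big)^r\quad(1\le r\le k),\qquad \mathbb E\,\beta(XD)\le ek\,(1+\sqrt{\ln k})\,g_*(X).$$

*Proof.* For a nonzero integer $x$, the variable $\theta_jx$ has density $f_x=1/|x|$ on the interval between $x$ and $2x$. We claim that
$$\sum_{x\ne0}f_x(z)\le1\quad\text{for every noninteger }z.\tag{5}$$
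By symmetry, suppose that $l<z<l+1$ for an integer $l\ge0$. Only integers with $(l+1)/2\le x\le l$ contribute. There are at most $(l+1)/2$ of them, and each contributes at most $2/(l+1)$. This proves (5).

We have $(XD)^\sharp=X^\sharp\Theta$. For $s>0$, consider
$$\Phi(s)=\sum_{x\in\mathbb Z^k}e^{-\pi s^2\|X^\sharp\Theta x\|^2}.$$
Group the vectors $x$ by their support $S$. By independence, (5), and (3), the expected contribution of a nonempty support $S$ is at most
$$\int_{\mathbb R^{|S|}}e^{-\pi s^2\|X^\sharp(:,S)z\|^2}\,dz=\frac{s^{-|S|}}{\operatorname{vol}(X^\sharp(:,S))}\le\Big(\frac{g_*(X)}s\Big)^{|S|}.$$
Hence $\mathbb E\,\Phi(s)\le(1+g_*(X)/s)^k$.

Now restrict the sum to a sublattice $Z\mathbb Z^r$ and apply (F3). Taking the supremum over $Z$ gives $\mu_r(XD)^r\le s^r\Phi(s)$. The choice $s=kg_*(X)/r$ proves the first bound, since $(1+r/k)^k\le e^r$.

For $r\ge2$, Jensen's inequality then gives $\mathbb E\mu_r(XD)^2\le(ekg_*(X)/r)^2$. Therefore
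$$\mathbb E\,\beta(XD)\le\mathbb E\mu_1(XD)+\Big(\sum_{r=2}^kr\,\mathbb E\mu_r(XD)^2\Big)^{1/2}\le ek\,(1+\sqrt{\ln k})\,g_*(X).\qquad∎$$

We can now state the result for arbitrary matrices.

**Theorem 3.4.** Let $D_1,D_2$ be independent random scalings, and let $0<\delta<1$. With probability at least $1-\delta$, the following holds for all $\varepsilon>0$. If
$$2^b\ge\frac{64k^2(1+\ln k)}{\delta}\cdot\frac{M_\varepsilon\,g_*(C)\,g_*(R^T)}{\varepsilon},\tag{6}$$
then there is a $b$-bit matrix $\widehat U$ with $\|C(U-D_1\widehat UD_2)R\|_F\le\varepsilon$. In particular,
$$\|A-CD_1\widehat UD_2R\|\le\eta\,\sigma_{k+1}+\varepsilon.$$

*Proof.* Put $K=8k^2(1+\ln k)g_*(C)g_*(R^T)$. By Lemma 3.3 and independence, $\frac12\beta(CD_1)\beta(R^TD_2)$ has mean at most $K$. It is thus at most $K/\delta$ with probability at least $1-\delta$.

On this event, let $h$ be the largest power of 2 not exceeding $\delta\varepsilon/K$. Apply Algorithm 1 to $CD_1$, $D_1^{-1}UD_2^{-1}$, and $D_2R$. Lemma 3.2 bounds the error by $\varepsilon$. It follows that $\|\widehat U\|_{\max}\le4\|D_1\widehat UD_2\|_{\max}\le4M_\varepsilon$, and so
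$$\|\widehat U\|_{\max}/h\le 8KM_\varepsilon/(\delta\varepsilon)\le2^b.\qquad∎$$

**Remark 3.5.** The gain over (4) is largest when $g_*=g$. This happens exactly when, for each $j$, every set of $j$ columns has volume at least $g(X)^j$. An easily computed bound is
$$\ln g_*(X)\le\tfrac12\max_j\,(\log X^TX)_{jj}.\tag{7}$$
To prove it, write $X^TX=O\operatorname{diag}(c_i^2)O^T$. The Cauchy–Binet formula gives
$$\operatorname{vol}(X^\sharp(:,S))^2=\sum_{|J|=|S|}\det(O(S,J))^2\prod_{i\in J}c_i^{-2}.$$
The weights $\det(O(S,J))^2$ sum to 1, and those with $i\in J$ sum to $\sum_{j\in S}O_{ji}^2$. By concavity, the logarithm of the right-hand side is at least $-\sum_{j\in S}(\log X^TX)_{jj}$, which proves (7).

Replacing the maximum in (7) by the average gives exactly $\ln g(X)$. Thus $g_*=g$ if, for example, $X^TX$ is circulant or is diagonalized by a Hadamard matrix.

**Remark 3.6.** The $2k$ scaling factors are kept in high precision, but they can be drawn once, independently of $A$. Known algorithms for KZ reduction take time exponential in $k$. With LLL reduction, the proof of Lemma 3.2 gives $|T_{ii}|\le2^{(r-1)/8}\mu_r(C)$. Our upper bounds therefore hold for this polynomial time variant with at most $\lceil k/4\rceil$ additional bits.

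## 4 Lower Bounds on the Precision

A particular core may happen to be exactly representable, so a lower bound must allow exceptions. We handle this by changing the units of $A$. For $\lambda\in[1,2]$, the matrix $A/\lambda$ has the same DEIM indices as $A$, and its factors are $C/\lambda$, $\lambda U$, and $R/\lambda$.

Fix the indices, and fix diagonal matrices $D_1,D_2$ with diagonal entries in $[1/2,1]$. The choice $D_1=D_2=I$ is allowed. Let $\Omega(b,\varepsilon)$ be the set of $\lambda\in[1,2]$ for which some $b$-bit matrix $\widehat U$ satisfies
$$\|A/\lambda-(C/\lambda)D_1\widehat UD_2(R/\lambda)\|\le\varepsilon.$$
We bound its Lebesgue measure $|\Omega(b,\varepsilon)|$. Multiplying by $\lambda^2$ shows that such a $\widehat U$ satisfies
$$\|\lambda F-CD_1\widehat UD_2R\|\le4\varepsilon\tag{8}$$
with $F=A$.

**Lemma 4.1.** Let $F\in\mathbb R^{m\times n}$. Suppose that $(CD_1)^T\xi$ and $D_2R\zeta$ are integer vectors and that $z=\xi^TF\zeta\ne0$. For fixed $h>0$, the set of $\lambda\in[1,2]$ for which (8) has a solution in $h\mathbb Z^{k\times k}$ has measure at most
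$$8\varepsilon\|\xi\|\|\zeta\|\,(1/h+1/|z|).\tag{9}$$
If $F=A$ and $\varepsilon\le\sigma_l/8$ for some $l\le k$, then
$$|\Omega(b,\varepsilon)|\le8\varepsilon\|\xi\|\|\zeta\|\,(2^{b+1}k\sigma_l+1/|z|).\tag{10}$$

*Proof.* Multiplying (8) by $\xi^T$ and $\zeta$ shows that $\lambda z$ is within $w=4\varepsilon\|\xi\|\|\zeta\|$ of $h\mathbb Z$. The range of $\lambda z$ is covered by at most $|z|/h+1$ intervals of length $h$. In each, the points within $w$ of $h\mathbb Z$ have measure at most $2w$. Dividing by $|z|$ gives (9).

For (10), multiply (8) by $v_l^T$ and $w_l$. Since $\|v_l^TC\|$ and $\|Rw_l\|$ are at most $\sigma_l$,
$$\sigma_l^2\,k\,\|\widehat U\|_{\max}\ge\sigma_l-4\varepsilon\ge\sigma_l/2.$$
Every $b$-bit solution therefore lies in $h\mathbb Z^{k\times k}$, where $h$ is the least power of 2 that is at least $1/(2^{b+1}k\sigma_l)$. Now apply (9). ∎

We next find test vectors $\xi,\zeta$ for an arbitrary matrix. They must be short, and $\xi^TA\zeta$ must not be too small.

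**Theorem 4.2.** Let $k/2\le l\le k$ and $G_{k,l}=(\sigma_{k-l+1}\cdots\sigma_k)^{1/l}$, so that $G_{k,k}=G_k$. Then
$$|\Omega(b,\varepsilon)|\le58\,\frac{\varepsilon}{\sigma_l}+100\,k^4\eta^2\,2^b\,\frac{\sigma_l\,\varepsilon}{G_{k,l}^2}.$$

*Proof.* We may assume that $\varepsilon\le\sigma_l/58$ and that $\Omega(b,\varepsilon)$ is nonempty. Let $B=CC^\dagger AR^\dagger R$. Applying the two orthogonal projectors to (8) shows that it also holds with $F=B$. Hence $\|A-B\|\le8\varepsilon$, and $\sigma_l(B)\ge\sigma_l/2$.

Let $a_i$ and $a'_j$ be the successive minima of
$$\Lambda=(CD_1)^\sharp\mathbb Z^k,\qquad\Lambda'=(R^TD_2)^\sharp\mathbb Z^k.$$
Put $d=k-l$ and $c_i=\sigma_i(CD_1)$. Lemma 3.1 gives $c_i\ge\sigma_i/(2\eta_q)$. If the columns of $(CD_1)^\sharp Z$ are independent vectors attaining the first $d$ minima, then Hadamard's inequality gives
$$a_1\cdots a_d\ge\operatorname{vol}((CD_1)^\sharp Z)\ge\frac{\operatorname{vol}(Z)}{c_1\cdots c_d}\ge\frac1{c_1\cdots c_d}.$$
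Combining this with (F1),
$$a_{d+1}\cdots a_k\le\frac{k^{k/2}}{c_{d+1}\cdots c_k}\le k^{k/2}\Big(\frac{2\eta_q}{G_{k,l}}\Big)^l.$$
The same holds for $\Lambda'$ with $\eta_p$. Pair each $i\in\{d+1,\dots,k\}$ with $j=k+d+1-i$. At least one of these $l$ pairs satisfies
$$a_ia'_j\le4k^{k/l}\eta_p\eta_q/G_{k,l}^2\le k^2\eta^2/G_{k,l}^2.\tag{11}$$

Fix such a pair. Let $\mathcal X$ be spanned by $i$ independent vectors of $\Lambda$ of length at most $a_i$. Define $\mathcal Y$ likewise from $\Lambda'$ and $j$. Set $B'=\Pi_{\mathcal X}A\Pi_{\mathcal Y}$, where $\Pi$ denotes an orthogonal projector. The matrix
$$B-B'=(CC^\dagger-\Pi_{\mathcal X})AR^\dagger R+\Pi_{\mathcal X}A(R^\dagger R-\Pi_{\mathcal Y})$$
has rank at most $(k-i)+(k-j)=l-1$. Thus $\|B'\|\ge\sigma_l(B)\ge\sigma_l/2$.

Choose unit vectors $x\in\mathcal X$ and $y\in\mathcal Y$ with $x^TB'y=\|B'\|$. Put $s=2\sqrt k\,a_i$ and $s'=2\sqrt k\,a'_j$. By (F2), there are $\xi\in\Lambda\cap\mathcal X$ and $\zeta\in\Lambda'\cap\mathcal Y$ with $\|\xi-sx\|\le s/4$ and $\|\zeta-s'y\|\le s'/4$. Then
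$$\xi^TA\zeta=\xi^TB'\zeta\ge\big(1-\tfrac14-\tfrac14-\tfrac1{16}\big)ss'\|B'\|\ge\tfrac7{32}ss'\sigma_l,\qquad\|\xi\|\|\zeta\|\le\tfrac{25}{16}ss'.$$
These are dual lattice vectors, so Lemma 4.1 applies. Substituting into (10), and using $ss'=4ka_ia_j'$ together with (11), gives the result. ∎

Without scaling, some matrices need much more precision. The following class includes doubly stochastic matrices and adjacency matrices of regular graphs.

**Theorem 4.3.** Let $D_1=D_2=I$, and suppose that $v_1=\mathbf 1/\sqrt m$ and $w_1=\mathbf 1/\sqrt n$. If $l\le k$ and $\varepsilon\le\sigma_l/8$, then
$$|\Omega(b,\varepsilon)|\le8\,\frac{\varepsilon}{\sigma_1}+16k\sqrt{mn}\;2^b\,\frac{\sigma_l\,\varepsilon}{\sigma_1^2}.$$

*Proof.* Take $\xi=\sqrt n\,v_1/\sigma_1$ and $\zeta=\sqrt m\,w_1/\sigma_1$. Then $C^T\xi=R\zeta=\mathbf 1$ and $\xi^TA\zeta=\sqrt{mn}/\sigma_1$. Apply (10). ∎

For example, let $m=n=k$ be a power of 2, and let $A=H\Sigma H^T$, where $H$ is the normalized Sylvester–Hadamard matrix. For $\varepsilon\ll\sigma_k$ and most $\lambda$, an unscaled core needs $\log_2(\sigma_1^2/(\sigma_k\varepsilon))-O(\log k)$ bits. By Theorem 3.4 and Remark 3.5, a randomly scaled core needs only $\log_2(G_k^2/(\sigma_k\varepsilon))+O(\log k)$ bits. Scalings of condition number at most 2 can therefore save arbitrarily many bits.

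Finally, we show that $g_*$ is the correct quantity in Theorem 3.4.

**Theorem 4.4.** Suppose that $U$ has no zero entry. Let $0<\delta<1$ and
$$\varepsilon_b=\frac{\delta}{64k}\,2^{-b}\,\|U\|_{\max}\,g_*(C)\,g_*(R^T).$$
For almost every pair of random scalings, the following holds as $b\to\infty$. The set of $\lambda\in[1,2]$ for which $A/\lambda$ has a core $D_1\widehat UD_2$, with $\widehat U$ a $b$-bit matrix and core error at most $\varepsilon_b$, has measure at most $\delta+o(1)$.

*Proof.* For nonzero $x,y\in\mathbb Z^k$, the expression $x^T\Theta_1U\Theta_2y$ is a nonzero polynomial in the scaling variables. Almost surely, none of these countably many polynomials vanishes. Fix such scalings.

Let $S$ attain the maximum in (3) for $C$. The columns of $C^\sharp\Theta_1$ indexed by $S$ have volume at most $(2/g_*(C))^{|S|}$. By (F1), there is a nonzero integer vector $x$ for which $\xi=C^\sharp\Theta_1x$ has norm at most $2\sqrt k/g_*(C)$. Choose $\zeta=R^\dagger\Theta_2y$ in the same way. With $F=CUR$, we have $z=x^T\Theta_1U\Theta_2y\ne0$.

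A core as in the statement satisfies (8) with this $F$ and $\varepsilon=\varepsilon_b$. For large $b$, this forces $\|\widehat U\|_{\max}\ge\|U\|_{\max}/2$. All such matrices $\widehat U$ thus lie on one grid of spacing $h\ge2^{-b-1}\|U\|_{\max}$. The first term of (9) is then at most $\delta$, and the second tends to zero. ∎

## 5 Application to Specific Classes of Matrices

We now make the bounds concrete for matrices with random singular vectors, and then for matrix inversion. No diagonal scaling is used in this section.

### 5.1 Random Singular Vectors

We say that $A=V\Sigma W^T$ has *random singular vectors* if $\Sigma$ is fixed and $V,W$ are Haar distributed orthogonal matrices, not necessarily independent. The DEIM indices depend on $V$ and $W$, so we treat all index sets at once. This also covers indices computed from an inexact SVD or in finite precision.

**Lemma 5.1** (cf. [DE17]). With probability at least $1-\delta$, every choice of $k$ columns satisfies
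$$\mu_1(AQ)\le\frac{3en}{k}\,\delta^{-1/k}\,g(AQ).$$

*Proof.* Fix $X$ with $k$ independent columns, let $O$ be a Haar orthogonal $k\times k$ matrix, and let $\tau>0$. The ellipsoid
$$\mathcal K=\{y:\|X^\sharp y\|\le1/(\tau g(X))\}$$
has $\tau^{-k}$ times the volume of the unit ball. Its radius $\varrho$ in a uniformly random direction thus satisfies $\mathbb E\varrho^k=\tau^{-k}$.

A ball of radius $\varrho$ about the origin contains no nonzero integer point if $\varrho<1$, and at most $(2\varrho+1)^k\le(3\varrho)^k$ of them otherwise. Hence
$$\Pr\{\mu_1(XO)>\tau g(X)\}\le\sum_{x\in\mathbb Z^k\setminus\{0\}}\Pr\{Ox\in\mathcal K\}=\sum_{x\in\mathbb Z^k\setminus\{0\}}\Pr\{\|x\|\le\varrho\}\le(3/\tau)^k.$$

For fixed $Q$, the matrix $AQ$ has rank $k$ almost surely. Both $\mu_1(AQ)$ and $g(AQ)$ depend only on its Gram matrix, which does not involve $V$. Since $W^TQ$ and $W^TQO$ have the same distribution for independent $O$, the same probability bound holds for $AQ$. A union bound over the $\binom nk\le(en/k)^k$ column sets completes the proof. ∎

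**Theorem 5.2.** Let $A$ have random singular vectors. With probability at least $1-\delta$, the following holds for all index sets and all $0<\varepsilon\le\eta\sigma_k$. If
$$2^b\ge34\,kmn\,\eta^3\Big(\frac2\delta\Big)^{2/k}\frac{G_k^2}{\sigma_k\,\varepsilon},$$
then Algorithm 1, with a suitable $h$, returns a $b$-bit matrix with $\|C(U-\widehat U)R\|_F\le\varepsilon$. On the same event, the statement holds for every positive multiple of $A$.

*Proof.* Applying (F1) to the lattices $X^\sharp Z\mathbb Z^r$ gives $\mu_r\le\sqrt r\,\mu_1$, so $\beta\le k^{3/2}\mu_1$. Apply Lemma 5.1 to $A$ and $A^T$, each with failure probability $\delta/2$. These events are unchanged by rescaling $A$. Together with Lemma 3.1, they give
$$\beta(C)\beta(R^T)\le K:=9e^2kmn\,(2/\delta)^{2/k}G_k^2.$$
Let $h$ be the largest power of 2 not exceeding $2\varepsilon/K$. Lemma 3.2 bounds the core error by $\varepsilon$. By Lemma 3.1,
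$$\|\widehat U\|_{\max}/h\le KM_\varepsilon/\varepsilon\le K\eta^3/(2\sigma_k\varepsilon)\le2^b.\qquad∎$$

We can now give the precise form of (1).

**Theorem 5.3.** Fix $0<\delta<1$ and $0<\rho_1\le\rho_2<1$. Suppose that $\varepsilon>0$ and that one of the following holds:

- (i) $2\eta\sigma_{k+1}\le\varepsilon\le\delta\sigma_k/116$.
- (ii) $\rho_1\le\sigma_{j+1}/\sigma_j\le\rho_2$ for all $j\le k$, and $\varepsilon=2\eta\sigma_{k+1}$.

Let $b(\lambda)$ be the least $b$ for which $A/\lambda$ has a $b$-bit core with total error at most $\varepsilon$. Set
$$b_0=\log_2\frac{G_k^2}{\sigma_k\varepsilon},\qquad b_1=\log_2\frac{\sigma_1^2}{\sigma_k\varepsilon},\qquad L=\log_2(mn\eta).$$
Then, with constants depending only on $\delta,\rho_1,\rho_2$:

- (a) For every $A$, we have $b_0-O(L)\le b(\lambda)\le b_1+O(L)$ for all $\lambda\in[1,2]$ outside a set of measure at most $\delta$.
- (b) For random singular vectors, with probability at least $1-\delta$, we have $b(\lambda)\le b_0+O(L)$ for all $\lambda$ and all index sets satisfying (i) or (ii).
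- (c) If $v_1=\mathbf 1/\sqrt m$ and $w_1=\mathbf 1/\sqrt n$, then $b(\lambda)\ge b_1-O(L)$ outside a set of measure at most $\delta$.

*Proof.* In both cases, $2\eta\sigma_{k+1}\le\varepsilon\le2\eta\sigma_k$. By (2), a core error of $\varepsilon/(2\lambda)$ suffices for $A/\lambda$. The upper bound in (a) now follows from (4) and Lemma 3.1, and (b) follows from Theorem 5.2.

For the lower bounds, set $d=0$ in case (i). In case (ii), let $d\ge0$ be the least integer with $2\eta\rho_2^{d+1}\le\delta/116$, so that $d=O(L)$. If $d>k/2$, then $b_0\le b_1\le2k\log_2(1/\rho_1)=O(L)$, and the lower bounds are trivial. Otherwise, $l=k-d$ satisfies
$$\varepsilon\le\delta\sigma_l/116,\qquad\sigma_l\le\rho_1^{-d}\sigma_k,\qquad G_{k,l}\ge\rho_1^d\,G_l\ge\rho_1^d\,G_k.$$
Theorem 4.2 gives $|\Omega(b,\varepsilon)|\le\delta/2+2^{\,b-b_0+O(L)}$, which proves the lower bound in (a). Theorem 4.3 gives the same inequality with $b_1$ in place of $b_0$, which proves (c). ∎

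**Remark 5.4.** These results give a guideline for the unit roundoff $u_U$ of the core. Ignoring powers of the dimensions and of $\eta$, the bound (2) is preserved up to a factor 2 if
$$u_U\lesssim\frac{\sigma_k\sigma_{k+1}}{G_k^2}.\tag{12}$$
This applies to random singular vectors and, after scaling, to any matrix for which $g_*(C)$ and $g_*(R^T)$ are at most a modest multiple of $G_k$. Entrywise rounding instead calls for $u_U\lesssim\sigma_k\sigma_{k+1}/\sigma_1^2$.

If $\ln\sigma_j$ is convex in $j$, as for geometric or algebraic decay, then $G_k^2\le\sigma_1\sigma_k$. In that case (12) follows from $u_U\lesssim\sigma_{k+1}/\sigma_1$, which is the guideline of [TC26] for the SVD. The core can then be stored in essentially the precision of the SVD. For geometric decay, $G_k^2=\sigma_1\sigma_k$, and the leading term of the word length is halved. On the other hand, if the singular values stay flat until just before $\sigma_k$, then little can be gained.

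### 5.2 Matrix Inversion

When $m=n=k$, we have $C=R=A$ and $U=A^{-1}$. The core error then measures how close $\widehat U^{-1}$ is to $A$.

**Corollary 5.5.** Let $k\ge2$ and $A=V\Sigma W^T/\lambda\in\mathbb R^{k\times k}$, where $V,W$ are Haar distributed, $\lambda$ is uniform on $[1,2]$, and all three are independent. Let $\sigma_j$ and $G_k$ refer to $\Sigma$. For $u=2^{-t}$, let $\Delta_{\min}$ be the infimum of $\|\Delta\|$ over all $\Delta$ for which the entries of $(A+\Delta)^{-1}$ are floating point numbers with $t$-bit significands.

There is an absolute constant $c$ with the following property. Let $0<\delta<1$, $K=(2k/\delta)^c$, and $\omega=uG_k^2/\sigma_k$. If $\omega\le\sigma_k/K$, then with probability at least $1-\delta$,
$$\omega/K\le\Delta_{\min}\le K\omega.$$

*Proof.* Below, $K_1$ and $K_2$ are fixed powers of $2k/\delta$, and $c$ is chosen sufficiently large. Note that $\eta=2$ and $\sigma_{\min}(A)\ge\sigma_k/2$.

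With probability at least $1-\delta/3$, Theorem 5.2 gives a $t$-bit matrix $\widehat U$ for which $E=A-A\widehat UA$ satisfies $\|E\|\le K_1\omega\le\sigma_k/4$. Then
$$\widehat U^{-1}=A(A-E)^{-1}A=A+E+E(A-E)^{-1}E,$$
so $\Delta_{\min}\le2\|E\|\le K\omega$.

For the lower bound, recall that a coordinate of a uniformly random unit vector in $\mathbb R^k$ has modulus at most $s$ with probability at most $s\sqrt k$. Given $V$ and $\lambda$, the entry $(A^{-1})_{ij}$ is such a coordinate multiplied by $\lambda\|\Sigma^{-1}V^Te_j\|\ge|V_{jk}|/\sigma_k$. Each $V_{jk}$ is also such a coordinate. By a union bound, with probability at least $1-\delta/3$, all entries of $A^{-1}$ have modulus at least $1/(K_2\sigma_k)$.

On this event, suppose that $\widehat U=(A+\Delta)^{-1}$ has floating point entries and that $\|\Delta\|\le\omega/K\le\sigma_k/K^2$. Then
$$\|\widehat U\|\le\frac4{\sigma_k},\qquad\|\widehat U-A^{-1}\|\le\frac8{K^2\sigma_k}\le\frac1{2K_2\sigma_k}.$$
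The entries of $\widehat U$ thus differ in modulus by at most a factor $8K_2$. Hence $\widehat U$ is a $b$-bit matrix with $b=t+\lceil\log_2(8K_2)\rceil$. Moreover,
$$\|A-A\widehat UA\|=\|\Delta-\Delta\widehat U\Delta\|\le2\omega/K.$$
So $\lambda$ belongs to the set $\Omega(b,2\omega/K)$ of the matrix $V\Sigma W^T$. By Theorem 4.2 with $l=k$, this has probability at most $116/K^2+12800\,k^4K_2/K\le\delta/3$. ∎

In this model, and up to powers of $k$, a floating point inverse with backward error $u\|A\|$ therefore exists exactly when $G_k^2\lesssim\sigma_1\sigma_k$.

## 6 Numerical Example

We illustrate the effect on an example small enough to check by hand. Let $m=n=k=2$ and
$$A=\begin{bmatrix}1&0.618\\0.618&0.39\end{bmatrix},\qquad U=A^{-1}\approx\frac1{16}\begin{bmatrix}772.66&-1224.37\\-1224.37&1981.18\end{bmatrix}.$$
The singular values are $\sigma_1\approx1.384$ and $\sigma_2\approx5.83\times10^{-3}$. We store the core in fp16, for which $u=2^{-11}$.

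Algorithm 1 with $h=1/16$ can use $\Gamma=\Gamma'=\left[\begin{smallmatrix}-5&-8\\8&13\end{smallmatrix}\right]$. The nearest fp16 core and the lattice-rounded core are
$$\operatorname{fl}(U)=\frac1{16}\begin{bmatrix}772.5&-1224\\-1224&1981\end{bmatrix},\qquad\widehat U=\frac1{16}\begin{bmatrix}770&-1220\\-1220&1974\end{bmatrix}.$$
Both are exactly representable in fp16, and their errors are
$$\|A-A\operatorname{fl}(U)A\|\approx1.98\times10^{-2},\qquad\|A-A\widehat UA\|\approx2.36\times10^{-4}.$$
The nearest core does worse than the best rank-one approximation of $A$. Every entry of $\widehat U$ is several units in the last place away from $U$, yet its error is about 84 times smaller, and lies below $u\|A\|\approx6.8\times10^{-4}$.

## 7 Conclusion

We have studied how many bits are needed to represent the core of a DEIM-CUR decomposition. For random singular vectors, the answer is governed by the geometric mean of the retained singular values. Our upper and lower bounds agree up to logarithmic terms in the presence of a gap or of exponential decay. For arbitrary matrices, a random diagonal scaling leads to a bound in terms of $g_*$, which is sharp at high accuracy for cores without zero entries.

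These results concern the representation of the core. Algorithm 1 starts from an accurately computed $U$, and we have assumed that products with $C$, $\widehat U$, and $R$ are evaluated exactly. The logarithmic terms have not been optimized and can be substantial compared with short hardware formats. It remains open whether the optimal word length can be reached in polynomial time, without the additional $k/4$ bits used by the LLL variant.
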